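# Capacity and optimal input signal distribution for the dispersive fiber channel with arbitrary Kerr nonlinearity at large SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a train of $2M+1$ orthonormal pulses that propagates according to the nonlinear Schrödinger equation with nonzero dispersion and additive Gaussian noise, and is then projected on the same pulses. The large-SNR capacity and the optimal input of this channel were known to second order in the nonlinearity, from formal perturbation theory. We determine both, with proof, for every value of the nonlinearity. The limit $\mathrm{SNR}\to\infty$ is taken at fixed $M$ and fixed nonlinearity, for noise of finite bandwidth and duration; these two cutoffs are removed afterwards. In the resulting white-noise limit the nonlinear correction is strictly negative at every nonzero nonlinearity, and it has an asymptotic expansion to all orders. For sinc pulses we reduce the second-order coefficient at $M\to\infty$ to a single integral and find its decay with dispersion. We also prove the second-order law uniformly in $M$: as a lower bound in general, and as a two-sided estimate under a peak-power limit.

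## I. Introduction

At low launch power an optical fiber is a linear Gaussian channel, and its capacity per symbol is given by Shannon's formula [1],

$$\log(1+\mathrm{SNR}). \tag{1}$$

At higher power the Kerr effect enters. The standard model is then the nonlinear Schrödinger equation (NLSE) with additive Gaussian noise, and Eq. (1) survives as an upper bound for its discretized version [2].

Sharper answers have relied on a second small parameter besides $1/\mathrm{SNR}$. Without dispersion the per-sample model is solvable [3], and its optimal input at large SNR was found in Ref. [4]. An expansion of the mutual information in small dispersion was given in Ref. [5]. For small nonlinearity, a Gaussian input and a receiver that sees the whole field, the first correction was calculated in Ref. [6]. Low-noise expressions for the rate of such a receiver in terms of a noise covariance appear in Ref. [6] and, using scattering data, in Ref. [7].

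The closest work is that of Reznichenko, Chernykh, Sedov and Terekhov [8]. For a train of $n=2M+1$ pulses and a projection receiver they obtained the capacity

$$\mathcal C\approx n\left[\log\mathrm{SNR}+(\gamma LP)^2J_\Sigma\right] \tag{2}$$

and the optimal input to the same order. Here $\gamma$ is the Kerr coefficient, $L$ the fiber length and $P$ the average power. Their derivation is formal and needs $\gamma LP\ll1$. With dispersion, the sign of $J_\Sigma$ was found numerically.

In this paper we remove the condition $\gamma LP\ll1$. Let $F(x)$ be the noiseless output for the normalized input $x\in\mathbb C^n$, and let $\Sigma(x)$ be the normalized covariance of the linearized output noise. We prove that

$$\mathcal C=n\log\frac{\mathrm{SNR}}{\pi e}+\inf_{\lambda>0}\left\{\lambda n+\log\int dy\,\max_{x:\,F(x)=y}\frac{e^{-\lambda\|x\|^2}}{\sqrt{\det\Sigma(x)}}\right\}+o(1). \tag{3}$$

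This holds as $\mathrm{SNR}\to\infty$ at any fixed $n$, any fixed $\gamma LP$ and any nonzero dispersion, for the time-gated, band-limited noise of Section II. The maximum is needed because the projection discards part of the field, so different inputs may have the same output.

From Eq. (3), in the white-noise limit, we deduce that the nonlinear correction is negative for all $\gamma\ne0$, and we extend Eq. (2) to all orders. For sinc pulses we evaluate $J_\Sigma$ in the limits of long trains and of large dispersion. We also bound the error in Eq. (2) uniformly in $n$, from below in general and from both sides under a peak-power limit.

When $F$ is injective, Eq. (3) has the form of the tilted Jeffreys rule known for regular finite-dimensional channels [4,9,10]. Our converse uses the duality method [11] and Föllmer's drift inequality [12]. To handle inputs of unbounded amplitude we use only the noise of a short final section of the fiber, a device borrowed from proofs of existence of densities [13]. The sign of the correction rests on the argument behind Robertson's uncertainty inequality [14].

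Section II fixes the model. Sections III and IV treat the conditional probability density function (PDF) and the mutual information. Section V contains the three theorems, and Section VI explains how to generate the optimal input. The stochastic estimates are proved in Appendix A, and the statements about sinc pulses in Appendices B and C.

## II. Model of the channel

### A. The input signal model

The transmitter sends

$$X(t)=\sum_{k=-M}^{M}C_k\,s(t-kT_0).$$

The envelope $s$ is any square-integrable function whose shifts are orthonormal with respect to $dt/T_0$. We measure time in units of $T_0$, distance in units of $L$, and the field in units of $\sqrt P$.

We regard $\mathcal H=L^2(\mathbb R;\mathbb C)$ as a real Hilbert space with product $(f,g)=\mathrm{Re}\int f\bar g\,dt$ and norm $\|\cdot\|$. Adjoints, traces, determinants and Hilbert–Schmidt norms are taken over the reals. The $L^p$ norm is written $\|\cdot\|_p$. Let $V\cong\mathbb R^{2n}$ be the complex span of $s_k=s(\cdot-k)$, $|k|\le M$, and let $\Pi$ be the orthogonal projection on $V$.

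The input $x=X/\sqrt P$ is a random element of $V$ with

$$\mathbb E\|x\|^2\le n. \tag{4}$$

Requiring equality, as in Ref. [8], gives the same capacity, since unused power can be placed on a distant point of arbitrarily small probability. To allow for peak limits, we may also require $x\in\mathcal A$, where $\mathcal A\subset V$ is closed and contains a neighborhood of $0$. Unless stated otherwise, $\mathcal A=V$.

### B. The signal propagation model

The field obeys $\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta$. The noise $\eta$ has power $Q$ per unit length and unit frequency. The dimensionless parameters are

$$\kappa=\gamma LP,\qquad b=\frac{\beta L}{T_0^2}\ne0,\qquad \epsilon=\frac{QL}{PT_0}=\frac1{\mathrm{SNR}}.$$

Put $U_z=e^{-ibz\partial_t^2}$, $u=U_{-z}\psi$ and $N_z(u)=iU_{-z}(|U_zu|^2U_zu)$. The equation becomes

$$du=\kappa N_z(u)\,dz+\sqrt{\epsilon/2}\;U_{-z}K^{1/2}d\mathcal W_z,\qquad u(0)=x, \tag{5}$$

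where $\mathcal W$ is a cylindrical Wiener process on $\mathcal H$, independent of $x$. The operator $K$ is the normalized noise covariance, and $K=1$ is white noise.

Stationary noise on the whole line has infinite energy. We therefore let the band-limited noise of Ref. [8] act only during a finite time window. Then $K=P_{\rm time}P_{\rm band}P_{\rm time}$ is a product of projections. It is of trace class, and it tends strongly to $1$ as the window and the band grow.

More generally, we call $K$ *admissible* if it is symmetric and of trace class, $0\le K\le1$, and

$$\|K^{1/2}U_zv\|\ge\tfrac12\|v\|\qquad(v\in V,\ 0\le z\le1). \tag{6}$$

By compactness, Eq. (6) holds once the window and the band are large enough.

### C. The receiver model and the post-processing

The receiver compensates the dispersion and projects on the pulses. Its filter is assumed wide enough to pass them. The output is therefore $Y=\Pi u(1)$. The capacity $\mathcal C$ is the supremum of $I(x;Y)$ over the allowed input laws, in nats per train.

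## III. Conditional PDF at large SNR

Let $u^0$ be the noiseless solution of Eq. (5), and put $\Phi=U_zu^0$ and $F(x)=\Pi u^0(1)$. Linearizing about $u^0$ gives

$$\partial_zv=iH_zv,\qquad H_zv=\kappa\,U_{-z}\left(2|\Phi|^2U_zv+\Phi^2\,\overline{U_zv}\right). \tag{7}$$

The operator $H_z$ is symmetric on $\mathcal H$. Let $S_z=S_z(x)$ be the propagator of Eq. (7) from $z$ to $1$, and define on $V$

$$\Sigma(x)=\Sigma_K(x)=\int_0^1\Pi S_zU_{-z}KU_zS_z^*\Pi\,dz. \tag{8}$$

This definition also makes sense for $K=1$.

Below, $h$ is differential entropy, $D$ is relative entropy, and

$$\rho=1+\|x\|,\qquad \xi=\frac{Y-F(x)}{\sqrt\epsilon}.$$

The letters $c,C$ denote positive constants independent of $x$ and of $\epsilon\in(0,1]$.

**Lemma 1.** *For admissible $K$ and each fixed $x$, Eq. (5) has a unique global solution in the class of Appendix A, and the following hold.*

*(a) $F$ is $C^1$, with $F'=\Pi S_0\Pi$, $F'(0)=1$ and $\|F(x)\|\le\|x\|$. The operator $S_z(x)$ is norm-continuous in $(z,x)$. Moreover, $c\rho^{-4}\le\Sigma(x)\le e^{C\rho^4}$, with constants common to all admissible $K$ and to $K=1$.*

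*(b) There is a centered Gaussian vector $\xi_0$, not depending on $\epsilon$, with covariance $\Sigma(x)/2$ and $\mathbb E\|\xi-\xi_0\|^2\le\epsilon\,e^{C\rho^4}$. Also $\mathbb E\|Y\|^2\le C\rho^2$.*

*(c) Uniformly for bounded $x$,*

$$h(Y|x)=n\log(\pi e\epsilon)+\tfrac12\log\det\Sigma(x)+O(\sqrt\epsilon).$$

*(d) For all $x$, $h(Y|x)\ge n\log\epsilon-6n\log\rho-C$.*

The proof is in Appendix A. Part (d) holds even for amplitudes so large that the Gaussian approximation fails. This allows a converse for all inputs satisfying Eq. (4).

## IV. Mutual information

For $\lambda>0$ define

$$w_\lambda(x)=\frac{e^{-\lambda\|x\|^2}}{\sqrt{\det\Sigma(x)}},\qquad m_\lambda(y)=\max_{x\in\mathcal A,\ F(x)=y}w_\lambda(x),\qquad Z(\lambda)=\int_Vm_\lambda(y)\,dy, \tag{9}$$

with $m_\lambda(y)=0$ if $y$ has no preimage. By Lemma 1(a), $w_\lambda$ is continuous and at most $Ce^{-\lambda\|x\|^2/2}$. Hence the maximum is attained, and $m_\lambda(y)\le Ce^{-\lambda\|y\|^2/2}$.

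### A. Upper bound for an arbitrary input

Fix $\lambda$ and regularize $m_\lambda$ by

$$m^{(k)}(y)=\max_{x\in\mathcal A}\frac{w_\lambda(x)}{(1+k\|y-F(x)\|)^{2n+1}},\qquad Z_k=\int m^{(k)}dy.$$

These functions are positive and at most $C(1+\|y\|)^{-2n-1}$. They satisfy

$$|\log m^{(k)}(y)-\log m^{(k)}(y')|\le(2n+1)\log(1+k\|y-y'\|). \tag{10}$$

They decrease to $m_\lambda$ as $k\to\infty$. Indeed, if the limit at $y$ is positive, the maximizers stay bounded and their images tend to $y$. Thus $Z_k\downarrow Z(\lambda)$.

Put $\nu_k=m^{(k)}/Z_k$, and define the continuous function

$$\vartheta_k(x)=\min\left\{1,\ \log\frac{m^{(k)}(F(x))}{w_\lambda(x)}\right\}\ge0.$$

We claim that, uniformly in $x\in\mathcal A$,

$$D(P_{Y|x}\|\nu_k)+n\log(\pi e\epsilon)\le\log Z_k+\lambda\|x\|^2-\vartheta_k(x)+O(\sqrt\epsilon). \tag{11}$$

The relative entropy equals $\log Z_k-h(Y|x)-\mathbb E\log m^{(k)}(Y)$. By Lemma 1(b,d) and Eq. (10) with $y'=0$, the left side of Eq. (11) is at most

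$$\log Z_k+C(k)+(8n+1)\log\rho.$$

Outside a ball depending on $k$ and $\lambda$, this is less than $\log Z_k+\lambda\|x\|^2-1$. Inside that ball, Eq. (11) follows from Lemma 1(b,c) and Eq. (10) with $y'=F(x)$.

Now average Eq. (11), using the identity $\mathbb E\,D(P_{Y|x}\|\nu_k)=I(x;Y)+D(P_Y\|\nu_k)$. Uniformly over all allowed input laws,

$$I(x;Y)+n\log(\pi e\epsilon)+D(P_Y\|\nu_k)+\mathbb E\vartheta_k(x)\le\lambda n+\log Z_k+O(\sqrt\epsilon). \tag{12}$$

### B. Inputs that use one preimage of each output

A *selection* is a Borel map $\chi$ that assigns to each $y\in F(\mathcal A)$ a maximizer in Eq. (9). A Borel set with compact sections has a Borel projection and a Borel uniformization [15, Theorem 18.18]. Therefore selections exist, including ones that always choose a shortest, or always a longest, maximizer.

Let $y_0$ have density $m_\lambda/Z(\lambda)$, and send $x=\chi(y_0)$. By the area formula, $x$ has density

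$$P_\lambda(x)=\frac{|\det F'(x)|}{Z(\lambda)\sqrt{\det\Sigma(x)}}\;e^{-\lambda\|x\|^2}\;\mathbf 1\{\chi(F(x))=x\}. \tag{13}$$

All its moments are finite, because

$$\mathbb P(\|x\|>r)\le C\int e^{-\lambda\max(r,\|y\|)^2/2}dy.$$

Since $x$ and $y_0=Y-\sqrt\epsilon\,\xi$ determine each other,

$$I(x;Y)=h(y_0)-n\log\epsilon-h(\xi|Y).$$

Let $\nu$ be the density proportional to $(1+\|\xi\|)^{-2n-1}$. Then

$$h(\xi|Y)=-\mathbb E\log\nu(\xi)-D(P_{\xi,Y}\|\nu\otimes P_Y).$$

By Lemma 1(b), $(\xi,Y)\to(\xi_0,y_0)$ in probability. Also,

$$\mathbb E\log(1+\|\xi-\xi_0\|)\le\mathbb E\log\left(1+\sqrt\epsilon\,e^{C\rho^4}\right)\to0,$$

since $\mathbb E\rho^4<\infty$. So the first term in $h(\xi|Y)$ converges. Relative entropy is jointly lower semicontinuous under weak convergence, and hence $\limsup h(\xi|Y)\le h(\xi_0|y_0)$. We conclude that

$$\liminf_{\epsilon\to0}\,[I(x;Y)+n\log(\pi e\epsilon)]\ge h(y_0)-\tfrac12\mathbb E\log\det\Sigma(x)=\log Z(\lambda)+\lambda\,\mathbb E\|x\|^2. \tag{14}$$

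## V. Optimal input signal distribution

### A. Arbitrary nonlinearity

Put

$$f(\lambda)=\lambda n+\log Z(\lambda),\qquad \Delta_K=\inf_{\lambda>0}f(\lambda)-n\log(\pi e).$$

**Theorem 1.** *Fix $M\ge0$, $b\ne0$, $\kappa\in\mathbb R$ and an admissible $K$. As $\mathrm{SNR}\to\infty$,*

$$\mathcal C=n\log\mathrm{SNR}+\Delta_K+o(1). \tag{15}$$

*(i) If $f$ has a minimizer $\lambda_*>0$, then for a suitable selection the input $P_{\rm opt}=P_{\lambda_*}$ has $\mathbb E\|x\|^2=n$ and attains Eq. (15). Otherwise, the inputs $P_\lambda$ with a shortest selection satisfy Eq. (4), and their constant terms tend to $\Delta_K$ as $\lambda\downarrow0$.*

*(ii) Suppose $\lambda_*$ exists. Let $x_*$ be a weak limit point of inputs that attain Eq. (15). Then $F(x_*)$ has density $m_{\lambda_*}/Z(\lambda_*)$, and $x_*$ is almost surely a maximizer in Eq. (9). In particular, if the maximizer is unique for almost every output, such inputs converge weakly to $P_{\rm opt}$.*

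*(iii) If $K\to1$ strongly, then $\Delta_K\to\Delta$, the value given by the same formula with $K=1$.*

*Proof.* Let $\epsilon\to0$ and then $k\to\infty$ in Eq. (12). This gives the upper bound in Eq. (15).

(i) The function $\log m_\lambda(y)$ is a maximum of affine functions of $\lambda$. Hence it is convex, and so are $m_\lambda(y)$ and $f$. Its right and left derivatives equal $-\|x\|^2$, evaluated at a shortest and at a longest maximizer respectively. Monotone convergence of the difference quotients gives

$$f'_+(\lambda)=n-\mathbb E\|x_{\rm short}\|^2,\qquad f'_-(\lambda)=n-\mathbb E\|x_{\rm long}\|^2.$$

At a minimizer, therefore, $\mathbb E\|x_{\rm short}\|^2\le n\le\mathbb E\|x_{\rm long}\|^2$. Use the longest selection for $\|y\|<r$ and the shortest elsewhere. The power is continuous in $r\in[0,\infty]$, so it equals $n$ for some $r$. The right side of Eq. (14) is then $f(\lambda_*)$.

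Since $F'(0)=1$, we have $Z(\lambda)\ge c\lambda^{-n}$ for large $\lambda$, so $f\to\infty$ as $\lambda\to\infty$. If there is no minimizer, $f$ is thus increasing, and the shortest selection satisfies Eq. (4). The right side of Eq. (14) is at least $\inf f-\lambda n$, and we let $\lambda\downarrow0$. This completes the proof of Eq. (15) as well.

(ii) The inputs are tight by Eq. (4). Along a subsequence converging to $x_*$, the outputs converge weakly to $F(x_*)$, by Lemma 1(b). Equation (12) and lower semicontinuity give

$$D(P_{F(x_*)}\|\nu_k)+\mathbb E\vartheta_k(x_*)\le\log\left[Z_k/Z(\lambda_*)\right].$$

The right side tends to zero as $k\to\infty$. Both assertions follow, the first by Pinsker's inequality.

(iii) For bounded $x$ and unit $v\in V$, the vectors $U_zS_z^*v$ lie in a compact set. Hence $\Sigma_K\to\Sigma_1$ locally uniformly. By the uniform bounds of Lemma 1(a), $w_\lambda$ converges uniformly and $Z(\lambda)$ converges for each $\lambda$.

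The functions $f$ are convex and their limit tends to infinity with $\lambda$, so their minima over $[\delta,\infty)$ converge. Since $Z$ is decreasing, omitting $\lambda<\delta$ changes the infimum by at most $n\delta$. ∎

The following elementary example, at $b=0$, illustrates why preimages must be selected. Take $M=0$ and a pulse for which $|s|^2$ has two nonzero values $a_1\ne a_2$, each carrying half of the energy. For $x\in\mathbb C$,

$$F(x)=\tfrac x2\left(e^{i\kappa a_1|x|^2}+e^{i\kappa a_2|x|^2}\right).$$

This map vanishes on infinitely many circles when $\kappa\neq0$.

### B. Sign and expansion of the nonlinear correction

From now on $K=1$. Angle brackets denote the average over the Gaussian law $\mu=\pi^{-n}e^{-\|x\|^2}dx$.

By Eqs. (A1) and (A2), the coefficient of $\kappa^k$ in the Picard series for $u^0$ has norm at most $C^{k+1}\|x\|^{2k+1}$. The corresponding coefficient in the Dyson series for $S_z$ then has norm at most $(C\|x\|^2)^k$.

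Choose $c_0$ small and let $\mathcal B=\{|\kappa|\|x\|^2\le c_0\}$. On $\mathcal B$ we have $\|F'-1\|\le\frac12$ and $\|\Sigma-1\|\le\frac12$. So $F$ is injective there, and

$$G(x):=\log\frac{\det F'(x)}{\sqrt{\det\Sigma(x)}}=\sum_{k\ge2}\kappa^kG_k(x),\qquad |G_k(x)|\le n\,(C\|x\|^2)^k. \tag{16}$$

Each $G_k$ is a homogeneous polynomial of degree $2k$. There is no term with $k=1$, because $\mathrm{tr}(\Pi\, iH\,\Pi)=0$ for symmetric $H$. The polynomial $G_2$ is the quartic form with coefficients $J_I$ in Ref. [8], so that $J_\Sigma=\langle G_2\rangle/n$.

Define

$$\Gamma_zv=i\int_z^1U_{-z'}\left[(U_{z'}x)^2\,\overline{U_{z'}v}\right]dz',\qquad \Gamma_{\rm av}=\int_0^1\Pi\Gamma_z\Pi\,dz,$$

$$\ell(x)=\Big\|(1-\Pi)\int_0^1N_z(x)\,dz\Big\|^2,\qquad q(x)=\int_0^1\|\Pi\Gamma_z-\Gamma_{\rm av}\|_{\rm HS}^2\,dz.$$

The form $\ell$ measures the energy that leaves the receiver space. The form $q$ measures the growth of the noise volume.

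**Theorem 2.** *Fix $M\ge0$ and $b\ne0$, and let $\mathcal A=V$.*

*(i) $\Delta<0$ for every $\kappa\ne0$.*

*(ii) $nJ_\Sigma=-\langle\ell\rangle-\langle q\rangle<0$.*

*(iii) As $\kappa\to0$, $\Delta$ has an asymptotic expansion to all orders. It is the formal minimum near $\lambda=1$ of*

$$n(\lambda-1-\log\lambda)+\log\Big\langle\exp\sum_{k\ge2}(\kappa/\lambda)^kG_k\Big\rangle. \tag{17}$$

*In particular,*

$$\Delta=\langle G_2\rangle\kappa^2+\langle G_3\rangle\kappa^3+\left[\langle G_4\rangle+\frac{\langle G_2^2\rangle-\langle G_2\rangle^2}{2}-\frac{2\langle G_2\rangle^2}{n}\right]\kappa^4+O(\kappa^5).$$

*Proof.* (i) Since $H_z$ is symmetric, $S_z\,i\,S_z^*=i$. For $v,v'\in V$, integrate the identity $(v,iv')=(S_z^*v,iS_z^*v')$ over $z$. The Cauchy–Schwarz inequality gives

$$(v,iv')^2\le(v,\Sigma v)(v',\Sigma v').$$

Thus $\|\Sigma^{-1/2}i\,\Sigma^{-1/2}\|\le1$, and taking determinants gives $\det\Sigma\ge1$. Consequently, for all $\kappa$,

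$$w_\lambda(x)\le e^{-\lambda\|x\|^2},\qquad m_\lambda(y)\le e^{-\lambda\|y\|^2}. \tag{18}$$

To obtain strict inequality, split $\Pi S_z=S_++S_-$ into its complex-linear and antilinear parts. The identity $\Pi S_z\,i\,S_z^*\Pi=i$ on $V$ says that $S_+S_+^*-S_-S_-^*=1$ and $S_+S_-^*=S_-S_+^*$. Therefore

$$\Sigma=1+2\int_0^1S_-S_-^*\,dz+2\int_0^1S_-S_+^*\,dz.$$

The last term is antilinear, so it has zero trace. Insert $S_+=\Pi+O(\kappa)$ and $S_-=\kappa\Pi\Gamma_z+O(\kappa^2)$, and expand the logarithm. On $\mathcal B$ the result is

$$\tfrac12\log\det\Sigma=\kappa^2q(x)+O(|\kappa|^3\|x\|^6),\qquad q=\int_0^1\|\Pi\Gamma_z\|_{\rm HS}^2\,dz-\|\Gamma_{\rm av}\|_{\rm HS}^2. \tag{19}$$

If $q(x)=0$, then $\Pi\Gamma_z$ is constant in $z$, so $\Pi\Gamma_0=\Pi\Gamma_1=0$. But $(ix,\Gamma_0x)=\int_0^1\|U_zx\|_4^4\,dz$, which forces $x=0$. Hence $q\ge c\|x\|^4$, and $\det\Sigma(x)>1$ for small $x\ne0$.

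Let $y\ne0$ be small. Each preimage $x$ has either $\|x\|>\|y\|$, or $\|x\|=\|y\|$ and $\det\Sigma(x)>1$. So $m_1(y)<e^{-\|y\|^2}$. Together with Eq. (18), this gives

$$\Delta\le\log\left[Z(1)/\pi^n\right]<0.$$

(ii) Write $F=x+\kappa F_1+\kappa^2F_2+\cdots$. Conservation of $\|u^0\|$ gives

$$(x,F_1)=0,\qquad 2(x,F_2)+\|F_1\|^2=-\ell.$$

Since $\mathrm{div}F_1=0$, the coefficient of $\kappa^2$ in $\log\det F'$ is $\mathrm{div}(F_2-\frac12F_1'F_1)$. Differentiating $(x,F_1)=0$ along $F_1$ gives $(x,F_1'F_1)=-\|F_1\|^2$.

Gaussian integration by parts gives $\langle\mathrm{div}\,g\rangle=2\langle(x,g)\rangle$ for any polynomial vector field $g$. So the mean of that coefficient is $-\langle\ell\rangle$. Equation (19) completes the proof.

(iii) By Eq. (18), preimages outside $\mathcal B$ add at most $\exp[-\lambda\max(c_0/|\kappa|,\|y\|^2)]$ to $m_\lambda(y)$. Hence, uniformly for $\frac12\le\lambda\le2$,

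$$Z(\lambda)=\int_{\mathcal B}e^{G(x)-\lambda\|x\|^2}dx+O(e^{-c/|\kappa|}).$$

By Eq. (16), the Taylor remainder of $e^G$ of order $p$ in $\kappa$ is $O(|\kappa|^p\|x\|^{2p})$ on $\mathcal B$. Integrate term by term and rescale $x$ by $\sqrt\lambda$. This shows that Eq. (17) is a uniform asymptotic expansion of $f(\lambda)-n\log(\pi e)$ on $[\frac12,2]$.

For small $\kappa$, convexity places the minimizer of $f$ in this interval. Each truncation of Eq. (17) has there a unique nondegenerate minimum, analytic in $\kappa$ and located at $\lambda=1+2J_\Sigma\kappa^2+O(\kappa^3)$. Substitution gives the stated terms. ∎

As a check, evaluate (ii) at $b=0$ for bounded non-overlapping pulses, with $N_p=\int|s|^pdt$. One finds $\langle\ell\rangle/n=6(N_6-N_4^2)$ and $\langle q\rangle/n=\frac43N_6-N_4^2$. Their sum is $(22N_6-21N_4^2)/3$, in agreement with Ref. [8].

### C. Sinc envelope

Let $s(t)=\mathrm{sinc}(\pi t)$, where $\mathrm{sinc}\,a=\sin a/a$. The dispersion parameter of Ref. [8] is $\tilde\beta=2\pi^2b$. Define

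$$g_{\rm in}(\Omega)=4\,\frac{1-\mathrm{sinc}^2(\Omega/2)}{\Omega^2},\qquad g_{\rm out}(\Omega)=2\,\mathrm{sinc}^2(\Omega/2)+8\,\frac{1-\mathrm{sinc}\,\Omega}{\Omega^2}.$$

For $0<p<1$ define

$$\varphi_{\rm in}(p)=8\left(\mathrm{artanh}\sqrt{1-4p}-\sqrt{1-4p}\right)\mathbf 1_{p<1/4},\qquad \varphi_{\rm out}(p)=4\sqrt p-4-2\log p-\tfrac12\varphi_{\rm in}(p).$$

Let $\Delta^{(R)}$ be the white-noise constant of Theorem 1 under the peak limit $\mathcal A_R=\{x\in V:\|x\|_\infty^2\le R\}$.

**Theorem 3.** *For the sinc envelope the following hold.*

*(i) At fixed $\tilde\beta$, as $M\to\infty$,*

$$J_\Sigma\to J_\infty(\tilde\beta)=-\int_0^1\left[\varphi_{\rm in}(p)\,g_{\rm in}(4\tilde\beta p)+\varphi_{\rm out}(p)\,g_{\rm out}(4\tilde\beta p)\right]dp. \tag{20}$$

*In particular $J_\infty(0)=-4/3$. As $\tilde\beta\to+\infty$, with $\gamma_E$ Euler's constant,*

$$J_\infty=-\frac{2\pi}{3\tilde\beta}\left(\log4\tilde\beta+\gamma_E-\frac{23}6\right)+O(\tilde\beta^{-3/2}). \tag{21}$$

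*(ii) At fixed $M\ge1$, as $\tilde\beta\to+\infty$,*

$$J_\Sigma\sim-\frac{\pi^2(n^2-1)}6\,\frac{\log^2\tilde\beta}{\tilde\beta^2}. \tag{22}$$

*(iii) For $b\ne0$ there is $C_0$, depending only on $b$, with the following property. For all $M$, all $0<|\kappa|\le1/C_0$ and all $R$ with $C_0\log(1/|\kappa|)\le R\le1/(C_0|\kappa|)$,*

$$\left|\Delta^{(R)}/n-J_\Sigma\kappa^2\right|\le C_0|\kappa R|^3. \tag{23}$$

*Without a peak limit, for small $\kappa\neq0$ and uniformly in $M$,*

$$J_\Sigma\kappa^2-C|\kappa|^3\log^3(1/|\kappa|)\le\Delta/n<0.$$

Parts (i) and (ii) are proved in Appendix B, and part (iii) in Appendix C. The error in Eq. (23) is $o(\kappa^2)$ when $R=o(|\kappa|^{-1/3})$.

The asymptotic form (21) was obtained in Ref. [6] for a full-field receiver, up to the normalization of the dispersion parameter. It was adopted in Ref. [8] as an estimate of $J_\Sigma$. Theorem 3 shows that this estimate is correct when $M\to\infty$ first, and that it fails at any fixed $M\ge1$.

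## VI. Construction of the input signals

The truncated density of Ref. [8] becomes negative at large amplitudes. Equation (13) is a probability density for every $\kappa$, and for $K=1$ it can be sampled exactly:

1. Draw $y$ from the Gaussian law proportional to $e^{-\lambda\|y\|^2}$.
2. Accept it with probability $m_\lambda(y)e^{\lambda\|y\|^2}$, which is at most $1$ by Eq. (18). Otherwise repeat.
3. Transmit $\chi(y)$.

The procedure involves only the noiseless equation and its linearization. We make no claim about its cost for long trains.

This input can also be used with an admissible $K$. The inequality in Eq. (14) then holds with $\Sigma_K$, and its right side converges as $K\to1$ by dominated convergence. So the inputs of Theorem 1(i), built with $K=1$, attain or approach $\Delta$ in the iterated limit.

## VII. Conclusion

We have determined the large-SNR capacity of the pulse-train NLSE channel, together with optimal inputs, for arbitrary Kerr nonlinearity and any nonzero dispersion. In the white-noise limit the nonlinear correction is strictly negative. Its second-order part is a sum of two squares, one due to leakage and one due to noise growth.

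The limit $\mathrm{SNR}\to\infty$ is always taken first, so our results do not describe $P\to\infty$ at fixed noise power. The capacity theorem does not cover $\beta=0$. Finally, the second-order converse is uniform in $M$ only under a peak limit, and we have not proved it without one.

## Appendix A: Details of the conditional PDF calculation

### 1. Solution of the noisy equation

For an interval $I=[z_0,z_1]\subset[0,1]$ put

$$\|u\|_I=\sup_{z\in I}\|u(z)\|+\Big(\int_I\|U_zu(z)\|_\infty^4\,dz\Big)^{1/4}.$$

Solutions are continuous $\mathcal H$-valued paths for which this norm is finite.

For $b\ne0$ the Strichartz inequality [16] states that $\int_{\mathbb R}\|U_zv\|_\infty^4dz\le C\|v\|^4$. With Minkowski's inequality it gives

$$\Big\|v+\int_{z_0}^zg\,dz'\Big\|_I\le C\left(\|v\|+|I|^{1/2}\|g\|_{L^2(I;\mathcal H)}\right). \tag{A1}$$

By Hölder's inequality, the trilinear form of $N_z$ satisfies

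$$\|N_z(u_1,u_2,u_3)\|_{L^2(I;\mathcal H)}\le\|u_1\|_I\|u_2\|_I\|u_3\|_I. \tag{A2}$$

Let $B(z)=2^{-1/2}\int_0^zU_{-z'}K^{1/2}d\mathcal W$, and let $\Theta$ be its Hölder constant of exponent $1/3$ in $\mathcal H$. Since $K$ is of trace class, Kolmogorov's criterion shows that $\Theta$ has all moments.

Approximate $B$ by step functions on the dyadic partitions of $I$, as in the $U^p$–$V^p$ embedding [17]. The difference of two successive approximations takes at most $2^j$ values, each of norm at most $\Theta(2^{-j}|I|)^{1/3}$. By the Strichartz inequality, its $\|\cdot\|_I$ norm is at most $C2^{j/4-j/3}|I|^{1/3}\Theta$. Summing over $j$,

$$\|B-B(z_0)\|_I\le C|I|^{1/3}\Theta.$$

Suppose that $\|u(z_0)\|+\sqrt\epsilon\,\Theta\le\varrho$ and $|I|\le c\varrho^{-4}$. The contraction principle then gives a unique solution on $I$. If $u'$ is a noiseless solution with $\|u'(z_0)\|\le\varrho$, it also gives

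$$\|u\|_I\le C\varrho,\qquad \|u-u'\|_I\le C\left(\|u(z_0)-u'(z_0)\|+\sqrt\epsilon\,|I|^{1/3}\Theta\right). \tag{A3}$$

Apply Itô's formula [18] to $\phi=(\|u\|^2+\epsilon)^{1/2}$, up to the maximal existence time. Using $(u,N_z(u))=0$ and the concavity of the square root, we get

$$\phi(z)\le\|x\|+\sqrt\epsilon\left(1+\tfrac14\mathrm{tr}K+\mathcal M_z\right),\qquad \mathcal M_z=\int_0^z\frac{(u,dB)}{\phi}.$$

The quadratic variation of $\mathcal M$ is at most $1/2$. Hence $\|u\|$ stays bounded and the solution is global.

Put $\Xi=1+\Theta+\frac14\mathrm{tr}K+\sup|\mathcal M|$. Its moments are bounded uniformly in $x$ and $\epsilon$, and

$$\sup_z\|u(z)\|+\sqrt\epsilon\,\Theta\le\|x\|+\sqrt\epsilon\,\Xi. \tag{A4}$$

Let $\mathcal E$ be the event $\sqrt\epsilon\,\Xi\le\rho$.

- On $\mathcal E$, Eq. (A3) applies with $\varrho=2\rho$ on every interval of length $c\rho^{-4}$.
- Off $\mathcal E$, we have $\rho\le\Xi$ and $\epsilon^{-1/2}\le\Xi$, and Eq. (A3) applies with $\varrho=2\Xi$.

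In both cases, cutting $[0,1]$ into $O(\varrho^4)$ intervals gives $\|u\|_{[0,1]}\le C\varrho^2$. The same bound holds for a noiseless solution started from any $u(z_0)$.

### 2. Proof of Lemma 1(a,b)

The noiseless flow conserves $\|u^0\|$. By the contraction argument it depends smoothly on $x$ in the norm $\|\cdot\|_{[0,1]}$. Since $\|H_z\|\le3|\kappa|\|\Phi(z)\|_\infty^2$, the Dyson series gives the continuity of $S_z$ and the bounds

$$\|S_z\|\le e^{C\rho^4},\qquad \|S_z-1\|\le\tfrac14\quad\text{for }1-z\le\tau:=c\rho^{-4}.$$

Put $A_z=2^{-1/2}\Pi S_zU_{-z}K^{1/2}$. By Eq. (6), $A_zA_z^*\ge1/32$ on $V$ for $1-z\le\tau$. Since $\Sigma=2\int_0^1A_zA_z^*\,dz$, part (a) follows.

Let $d=(u-u^0)/\sqrt\epsilon$. On $\mathcal E$, iterate Eq. (A3) over $O(\rho^4)$ intervals. Off $\mathcal E$, use $\epsilon^{-1/2}\le\Xi$ and the global bound. In both cases

$$\|d\|_{[0,1]}\le e^{C\rho^4}\Xi^3.$$

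Variation of constants gives

$$\xi=\xi_0+\int_0^1r_z\,dz,\qquad \xi_0=\int_0^1A_z\,d\mathcal W, \tag{A5}$$

where

$$r_z=\kappa\epsilon^{-1/2}\,\Pi S_z\left[N_z(u)-N_z(u^0)-N_z'(u^0)(u-u^0)\right].$$

The process $r$ is adapted. By Eq. (A2), $\|r\|_{L^2}\le\sqrt\epsilon\,e^{C\rho^4}\Xi^9$. Together with Eq. (A4), this proves (b).

### 3. Proof of Lemma 1(c,d)

Let $A_z:\mathcal H\to V$ be bounded and deterministic, with $A_zA_z^*\ge\alpha>0$ on an interval $I$. Let $r$ be a progressively measurable $V$-valued process. We use the following form of Föllmer's inequality [12], for the laws of the two vectors shown:

$$D\Big(\int_0^1A\,d\mathcal W+\int_Ir\,dz\ \Big\|\ \int_0^1A\,d\mathcal W\Big)\le\frac1{2\alpha}\,\mathbb E\int_I\|r\|^2dz. \tag{A6}$$

To see this, put $g=A^*(AA^*)^{-1}r\,\mathbf 1_I$, so that $\|g\|^2\le\|r\|^2/\alpha$. Suppose first that $\int\|g\|^2dz$ is bounded. By Girsanov's theorem, $\mathcal W+\int g\,dz$ is a Wiener process under a measure $\mathbb Q$ with $D(\mathbb P\|\mathbb Q)=\frac12\mathbb E\int\|g\|^2dz$. Data processing gives Eq. (A6). The general case follows by stopping and lower semicontinuity.

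For (c), take $I=[1-\tau,1]$. In Eq. (A5), replace $r$ by the process $r_z+\tau^{-1}\int_0^{1-\tau}r\,dz'$ on $I$. This process is adapted and has the same total integral. By Eq. (A6), $D(\xi\|\xi_0)=O(\epsilon)$ for bounded $x$. If $p_0$ is the Gaussian density of $\xi_0$, part (b) now gives

$$h(\xi)=-\mathbb E\log p_0(\xi)-D(\xi\|\xi_0)=h(\xi_0)+O(\sqrt\epsilon).$$

This is (c).

For (d), take the shorter interval $I=[z_0,1]$ with $|I|=c\rho^{-6}$. Let $u'$ be the noiseless solution with $u'(z_0)=u(z_0)$. Then

$$\frac{Y-\Pi u'(1)}{\sqrt\epsilon}=\int_I\Pi\,dB+\int_Ir\,dz,\qquad r=\kappa\epsilon^{-1/2}\,\Pi\left[N_z(u)-N_z(u')\right].$$

On $\mathcal E$, Eqs. (A2) and (A3) give $\|r\|_{L^2}\le C\rho^2|I|^{1/3}\Xi\le C\Xi$. Off $\mathcal E$, the global bounds give $\|r\|_{L^2}\le C\Xi^7$. Thus $\mathbb E\|r\|_{L^2}^2\le C$ uniformly in $x$ and $\epsilon$.

Apply Eq. (A6) conditionally on $u(z_0)$, with $A_z=2^{-1/2}\Pi U_{-z}K^{1/2}\mathbf 1_I$ and $\alpha=1/8$. The Gaussian density involved is at most $C|I|^{-n}$. Conditioning cannot increase entropy, so

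$$h(Y|x)\ge h(Y|x,u(z_0))\ge n\log(\epsilon|I|)-C.$$

This is (d). ∎

## Appendix B: Calculation of the coefficient $J_\Sigma$

### 1. Long trains

For a bounded weight $\theta$ put

$$e_\theta(k_1,k_2,k_3)=\int_0^1\theta(z)\,U_{-z}\left(U_zs_{k_1}\,U_zs_{k_2}\,\overline{U_zs_{k_3}}\right)dz,\qquad v_z(t)=\sum_{|j|\le M}|U_zs_j(t)|^2.$$

By Parseval's identity the corresponding sum over all $j\in\mathbb Z$ equals $1$, so $v_z\le1$.

The operator $\Gamma_z$ is symmetric and antilinear, so $\|\Pi\Gamma_z\|_{\rm HS}^2=2\sum_k\|\Gamma_zs_k\|^2$. With all indices in $[-M,M]$, Wick's theorem gives

$$\langle\ell\rangle=2\sum\|(1-\Pi)e_1\|^2+4\sum_k\Big\|(1-\Pi)\int_0^1U_{-z}(v_zU_zs_k)\,dz\Big\|^2,$$

$$\langle q\rangle=4\int_0^1\sum\|e_{\mathbf 1_{[z,1]}}\|^2dz-4\sum\|\Pi e_{\theta(z)=z}\|^2.$$

In the last sum of the first line we may replace $v_z$ by $v_z-1$, because $(1-\Pi)s_k=0$. That sum is then at most $\iint v_z(1-v_z)\,dt\,dz$.

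For each $z$, the integral over $t$ equals $\sum_la_l\min(n,|l|)$. Here $a_l=\int|U_zs_0|^2|U_zs_l|^2dt$ and $\sum_la_l=1$. By dominated convergence, this contribution is $o(n)$.

Use frequencies $f=\omega/2\pi$, so that the band is $[-\frac12,\frac12]$. The Fourier transform of $e_\theta$ at $f$ is

$$\iint\hat\theta(\Omega)\,e^{2\pi i(k_1f_1+k_2f_2-k_3f_3)}df_1df_2,\qquad \hat\theta(\Omega)=\int_0^1\theta(z)e^{i\Omega z}dz.$$

Here $f_1$, $f_2$ and $f_3=f_1+f_2-f$ lie in the band, and

$$\Omega=-4\tilde\beta\alpha_1\alpha_2,\qquad \alpha_j=f_j-f_3.$$

Split the cube of triples $(f_1,f_2,f_3)$ into the parts "in" and "out", according to whether $f$ lies in the band.

The summands are invariant under a common shift of all indices; for $\|\Pi e_\theta\|^2$ this includes the index of the basis vector of $V$. After division by $n$, each sum is therefore a sum over index differences, with weights in $[0,1]$ that tend to $1$. Parseval's identity in $k_1,k_2$ gives

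$$\frac1n\sum\|e_\theta\|^2\to\int_{\rm in\,\cup\,out}|\hat\theta|^2,\qquad \frac1n\sum\|\Pi e_\theta\|^2\to\int_{\rm in}|\hat\theta|^2.$$

Let $E_z=\int_z^1e^{i\Omega z'}dz'$. Then $|E_0|^2=\mathrm{sinc}^2(\Omega/2)$, and

$$\int_0^1|E_z|^2dz=\frac{2(1-\mathrm{sinc}\,\Omega)}{\Omega^2},\qquad \int_0^1|E_z|^2dz-\Big|\int_0^1E_z\,dz\Big|^2=\frac{1-\mathrm{sinc}^2(\Omega/2)}{\Omega^2}.$$

By Theorem 2(ii), $-J_\Sigma\to\int_{\rm in}g_{\rm in}+\int_{\rm out}g_{\rm out}$.

It remains to find the distribution of $p=|\alpha_1\alpha_2|$. At fixed $\alpha_1,\alpha_2$, the set of $f_3$ in the part "in" has length $(1-|\alpha_1|-|\alpha_2|)_+$. The set of $f_3$ in the whole cube has the same length if $\alpha_1\alpha_2<0$, and length $(1-\max_j|\alpha_j|)_+$ if $\alpha_1\alpha_2>0$. The two densities of $p$ are therefore

$$4\int_0^\infty\Big(1-\alpha-\frac p\alpha\Big)_+\frac{d\alpha}\alpha=\varphi_{\rm in},\qquad 2\int_0^\infty\Big(1-\max\Big(\alpha,\frac p\alpha\Big)\Big)_+\frac{d\alpha}\alpha-\frac{\varphi_{\rm in}}2=\varphi_{\rm out}.$$

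This proves Eq. (20). The densities have masses $2/3$ and $1/3$, while $g_{\rm in}(0)=1/3$ and $g_{\rm out}(0)=10/3$. Hence $J_\infty(0)=-4/3$.

Extend both densities by zero for $p\ge1$. For all $p>0$,

$$\varphi_{\rm in}=-4(\log p+2)+O(\sqrt p),\qquad \varphi_{\rm out}=O(\sqrt p).$$

Both kernels are $O(\min(1,\Omega^{-2}))$, so these remainders contribute $O(\tilde\beta^{-3/2})$. For the main term, use

$$g_{\rm in}=8\int_0^1(1-a)\frac{1-\cos\Omega a}{\Omega^2}\,da,\qquad \int_0^\infty\frac{1-\cos y}{y^2}\,\{1,\ \log y\}\,dy=\frac\pi2\,\{1,\ 1-\gamma_E\}.$$

These give

$$\int_0^\infty g_{\rm in}\,d\Omega=\frac{2\pi}3,\qquad \int_0^\infty g_{\rm in}\log\Omega\,d\Omega=\frac{2\pi}3\Big(\frac{11}6-\gamma_E\Big).$$

Equation (21) follows.

### 2. Large dispersion at fixed length of the train

Put $\zeta=bz$, and let $\mathcal V_\zeta$ be multiplication by $e^{-it^2/4\zeta}$, viewed in the frequency domain. It is unitary and tends strongly to $1$ as $\zeta\to\infty$. The explicit kernel of $U_z$ gives the factorization familiar from long-range scattering [19],

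$$\widehat{N_z(x)}=\frac i{4\pi\zeta}\,\mathcal V_\zeta^{-1}\left(|\mathcal V_\zeta\hat x|^2\,\mathcal V_\zeta\hat x\right).$$

The function $\hat x$ has compact support and bounded variation. By van der Corput's lemma, $\|U_zx\|_\infty\le C\|x\|(1+\zeta)^{-1/2}$, with $C$ depending on $M$. Hence $\mathcal V_\zeta\hat x$ is uniformly bounded, and $4\pi\zeta\,\widehat{N_z(x)}\to i|\hat x|^2\hat x$ in $L^2$. Integrating over $z$,

$$\int_0^1N_z(x)\,dz=\frac{i\log b}{4\pi b}\Big[\sum x_{k_1}x_{k_2}\bar x_{k_3}\,s_{k_1+k_2-k_3}+o(1)\Big],\qquad x_k=\frac{C_k}{\sqrt P}.$$

Both sides are cubic polynomials in $x$, so the convergence passes to Gaussian averages.

Exactly $(n^3-n)/3$ triples have $|k_1+k_2-k_3|>M$, and none of them has $k_3\in\{k_1,k_2\}$. Therefore

$$\langle\ell\rangle\sim\frac23(n^3-n)\Big(\frac{\log b}{4\pi b}\Big)^2.$$

The same decay bound gives $\|\Gamma_z\|\le C\|x\|^2b^{-1}\log(1/z)$, so $\langle q\rangle=O(b^{-2})$. Since $4\pi b=2\tilde\beta/\pi$, Eq. (22) follows. ∎

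## Appendix C: Estimates uniform in the number of pulses

In this appendix, constants depend only on $b$.

### 1. Expansion on $\mathcal A_R$

The modulation space $M^{\infty,1}$ embeds in $L^\infty$, and it is a Banach algebra closed under conjugation. The operators $U_z$, $|z|\le1$, are uniformly bounded on it [20]. On functions with spectrum in our band, its norm is equivalent to $\|\cdot\|_\infty$.

For $x\in\mathcal A_R$, the Picard coefficients of $u^0$ therefore satisfy $\|U_zu_k\|_\infty\le C^{k+1}R^{k+1/2}$. Keeping one factor in $L^2$ in the same recursion gives $\|u_k\|\le(CR)^k\|x\|$. If $|\kappa|R\le c$, the series converges to $u^0$, and the coefficients of $S_z$ have norm at most $(CR)^k$.

As in Eq. (16), $F$ is then injective on the convex set $\mathcal A_R$, and

$$Z(\lambda)=\int_{\mathcal A_R}e^{G-\lambda\|x\|^2}dx,\qquad |G-\kappa^2G_2|\le Cn|\kappa R|^3. \tag{C1}$$

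In the second-order Dyson coefficient, the term linear in $iH_z$ has zero trace on $V$. With Eq. (19), this shows that $G_2$ is a finite sum of integrals, with bounded weights on $[0,1]^2$, of terms

$$\mathrm{tr}\left(\Pi U_{-z}\,g_z\,O\,g_{z'}\,U_{z'}\Pi\right).$$

Here $O$ is a contraction independent of $x$, and $g_z$ is multiplication by $|U_zx|^2$, by $(U_zx)^2$ or by its conjugate.

Since $v_z\le1$, we have $\|gU_z\Pi\|_{\rm HS}^2\le2\|g\|^2$. On the band, $U_z$ is convolution with a Schwartz function, so $\|U_zx\|_p\le C\|x\|_p$. It follows that

$$|G_2(x)-G_2(x')|\le C\|x-x'\|_4\left(\|x\|_4+\|x'\|_4\right)^3. \tag{C2}$$

On $\mathcal A_R$ we have $\|x\|^2=\sum_{|k|\le M}|x(k)|^2\le nR$. There we may instead estimate the difference in $L^2$ and its partner in $L^\infty$. This shows that $G_2$ is Lipschitz on $\mathcal A_R$ with constant $\Lambda\le CR^{3/2}\sqrt n$.

### 2. The conditioned Gaussian law

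Let $\mu_R$ be $\mu$ conditioned on $\mathcal A_R$, and put $\delta=D(\mu_R\|\mu)=-\log\mu(\mathcal A_R)$.

By oversampling, $\|x\|_\infty\le C\sup_j|x(j/2)|$. Under $\mu$ these samples have variances $\sigma_j^2\le1$, with $\sum_j\sigma_j^2=2n$. Šidák's inequality [21] states that, for centered jointly Gaussian variables, $\mathbb P(\bigcap_j\{|\eta_j|\le a_j\})\ge\prod_j\mathbb P(|\eta_j|\le a_j)$. Apply it to the real and imaginary parts of the samples, and use $e^{-a/\sigma^2}\le\sigma^2e^{-a}$ for $a\ge1\ge\sigma^2$. For $C_0$ large,

$$\delta\le Cne^{-cR}\le n\kappa^8.$$

By Talagrand's inequality [22], any law $\nu$ can be coupled to $\mu$ so that $\mathbb E\|x-x'\|^2\le D(\nu\|\mu)$. Apply this to $\mu_R$. Under both $\mu$ and $\mu_R$, $\mathbb E\|x\|_p^p\le CnR^{p/2}$ for $p=4,6$. Equation (C2), the inequality $\|g\|_4^4\le\|g\|\,\|g\|_6^3$ and Hölder's inequality give

$$|\mu_R(G_2)-\langle G_2\rangle|\le CnR^2(\delta/n)^{1/8}\le CnR^2|\kappa|. \tag{C3}$$

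### 3. Proof of Theorem 3(iii)

For the upper bound, take $\lambda=1$. The Gibbs variational principle gives

$$\Delta^{(R)}\le\sup_\nu\left[\nu(G)-D(\nu\|\mu)\right],$$

where $\nu$ ranges over laws on $\mathcal A_R$. Coupling $\nu$ to $\mu_R$ through $\mu$, we get

$$\nu(G_2)\le\mu_R(G_2)+\Lambda\left(\sqrt{D(\nu\|\mu)}+\sqrt\delta\right).$$

Maximizing over the value of $D(\nu\|\mu)$ and using Eq. (C1),

$$\Delta^{(R)}\le\kappa^2\mu_R(G_2)+C\kappa^4\Lambda^2+\delta+Cn|\kappa R|^3.$$

For the lower bound, note that $\mathcal A_R$ is star-shaped, so $\mu_R(\|x\|^2)\le n$. The same variational principle then gives $f(\lambda)\ge h(\mu_R)+\mu_R(G)$ for every $\lambda>0$. The coupling also gives $\mu_R(\|x\|^2)\ge(\sqrt n-\sqrt\delta)^2$. Hence

$$h(\mu_R)=n\log\pi+\mu_R(\|x\|^2)-\delta\ge n\log(\pi e)-2\sqrt{n\delta}.$$

By Eqs. (C1) and (C3), both bounds equal $\kappa^2\langle G_2\rangle+O(n|\kappa R|^3)$. This is Eq. (23). The last assertion follows from $\Delta\ge\Delta^{(R)}$ with $R=C_0\log(1/|\kappa|)$, together with Theorem 2(i). ∎
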